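# Separable Programs in Convex Algebra

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A convex program is called separable when its objective is a sum of functions of one variable each, and the variables interact only through linear equations. When the data depend on a vector $x\in R^d$, the optimal value has the form

$$g(x)=\inf\Big\{\sum_i w_i\varphi_i(t_i)+\ell(x,t)\ \Big|\ (x,t)\in V\Big\}.\tag{1.1}$$

Here the sum is finite, the weights $w_i$ are positive, $\ell$ is an affine function and $V$ is a nonempty affine set. The convex functions $\varphi_i$ will be called the *costs*.

Such programs have a natural place in the convex algebra of Rockafellar [**13**], where a convex bifunction $F$ from $R^m$ to $R^n$ is handled like a linear transformation. Suppose the graph function of $F$ has the form (1.1), with $d=m+n$. Then $F$ is the product of two affine factors and a diagonal factor, which acts on each coordinate separately. Every convex quadratic function has such a diagonal form, with the single cost $t^2$. How far does diagonalization extend?

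If indicators of half-lines are admitted as costs, one gets the polyhedral convex functions, and these approximate everything. But this puts corners into programs which had none. We ask whether a nondegenerate bifunction can be diagonalized, to any accuracy, with costs that do not degenerate as the accuracy increases.

Duality supplies a measure of degeneracy which needs no choice of coordinates. Let $f$ be a closed proper convex function on $R^d$. By a *pair* of $f$ we mean a couple $a=(x,x^*)$ with $x^*\in\partial f(x)$. The *gap* between pairs $a=(x,x^*)$ and $b=(y,y^*)$ is

$$D_f(a,b)=f(x)+f^*(y^*)-\langle x,y^*\rangle=f(x)-f(y)-\langle x-y,y^*\rangle.\tag{1.2}$$

When $f$ is differentiable we write simply $D_f(x,y)$. For the graph function of $F$, a pair records optimal solutions to a perturbed program and to its dual, with equal values. Then (1.2) is the duality gap incurred by combining the primal vectors of one such instance with the dual vectors of another.

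The *asymmetry* $\kappa(f)$ is the least $K\in[1,+\infty]$ such that

$$D_f(a,b)\le K\,D_f(b,a)\quad\text{for all pairs }a,b.$$

It is $1$ for quadratic functions. It is finite for convex polynomials, for $|x|^p$ with $p>1$, and for strongly convex functions with Lipschitz gradient. A cost will be called *regular* if it is a differentiable, nonaffine convex function on $R$ of finite asymmetry.

The main result is the following.

(A) *For each $K\ge1$ there is a constant $C$ such that, for each $d$, some regular cost $\varphi$ with $\kappa(\varphi)\le(d+2)^C$ has the following property. Let $f$ be any closed proper convex function on $R^d$ with $\kappa(f)\le K$, and let $(x_1,x_1^*),\dots,(x_k,x_k^*)$ be any pairs of $f$. Then there is a function $g$ of the form* (1.1), *with at most $k(k-1)$ costs, all equal to $\varphi$, such that*

$$g(x_j)=f(x_j),\qquad x_j^*\in\partial g(x_j),\qquad j=1,\dots,k.\tag{1.3}$$

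The cost does not depend on $f$, on $k$, or on the position of the data. For a bifunction of asymmetry at most $K$, this means that given optimal values, optimal solutions and Kuhn-Tucker vectors, at any finite number of perturbations, are reproduced exactly by a separable program with that one cost. A characterization follows.

(B) *A closed proper convex function $f$ on $R^d$ has finite asymmetry if and only if it is an epi-limit of functions* (1.1) *whose costs all equal one fixed regular cost. If $\kappa(f)\le K$, the cost in* (A) *will serve, and the convergence can be made uniform on bounded subsets of $\operatorname{dom}f$.*

In contrast to the quadratic case, the cost has to deteriorate with the dimension.

(C) *For each $K>1$ there is a $\gamma>0$ with the following property. In each dimension $d$, some differentiable convex $f$ with $\kappa(f)\le K$ is not an epi-limit of functions* (1.1) *with regular costs of asymmetry at most $L$, unless $L\ge d^\gamma/3$. The costs need not be equal here. For $K=2+\sqrt3$, one can take $\gamma=1/32$ and let $f$ be a quartic polynomial.*

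Thus, for fixed $K>1$, the asymmetry needed for diagonalization lies between two powers of the dimension. We do not determine the exact exponent.

The gap (1.2) is also known as a Bregman distance. The reciprocal of $\kappa$ is the symmetry coefficient of Bauschke, Bolte and Teboulle [**2**], studied further in [**9**] and [**11**]. For strictly convex differentiable functions on $R^d$, finiteness of $\kappa$ is equivalent to the engulfing property of Monge-Ampère theory; see Forzani and Maldonado [**4**]. Inequalities like those of §2 are familiar in that theory. A recent treatment of the algebra of bifunctions is given by Stein and Samuelson [**17**].

Statement (A) is in the spirit of Kolmogorov's superposition theorem [**10**], whose nonlinear substitutions do not preserve convexity. The closest earlier work on generation by sums and linear operations seems to be that of Hernandez [**7**] on $\ell_p$-sums of Banach spaces; see de la Salle [**16**]. Our passage from a decomposition of gaps to a program is modelled on that theory and on the factorization of slack matrices by Yannakakis [**18**].

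The main task is to produce the decomposition. We work one scale at a time, as Assouad does in [**1**], using the random partitions of [**6**] and singular measures of the kind considered by Kahane [**8**]. Assouad's theorem reproduces a power of a metric up to constant factors, whereas (1.3) calls for equality. The idea behind (C) is the failure, in spaces of matrices, of Pisier's property $(\alpha)$ [**12**].

**2. Gaps and their asymmetry.** Let $\kappa(f)\le K<\infty$. To *center* $f$ at a pair $(y,y^*)$ is to replace it by

$$\psi(z)=f(y+z)-f(y)-\langle z,y^*\rangle .$$

We claim that $\operatorname{dom}f$ is an affine set, and that

$$\lambda^{1+1/K}\psi(z)\le\psi(\lambda z)\le\lambda^{1+K}\psi(z),\qquad\lambda\ge1.\tag{2.1}$$

Suppose first that $y$ is in the relative interior of $\operatorname{dom}f$. We may assume $\psi(z)<\infty$. Put $h(t)=\psi(tz)$. By the chain rule [**14**, Theorem 23.9], each $p\in\partial h(t)$ comes from a pair of $f$. The two gaps between this pair and $(y,y^*)$ are $h(t)$ and $tp-h(t)$, so

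$$(1+1/K)h(t)\le tp\le(1+K)h(t).$$

On $(0,b)$, where $b=\sup\operatorname{dom}h$, it follows that $t^{-1-K}h(t)$ is nonincreasing and $t^{-1-1/K}h(t)$ is nondecreasing. If $b$ were finite, $h$ and its slopes would be bounded near $b$. Then $\partial h(b)$ would be an unbounded ray, contrary to the last display. Hence $b=\infty$ and (2.1) holds. It follows that $\operatorname{dom}f$ is affine, so the assumption on $y$ was no restriction.

Write $D=D_f$, and take pairs $a=(x,x^*)$, $a'=(x',x'^*)$, $b=(y,y^*)$. Apply Fenchel's inequality to $x'+\lambda(x-x')$ and $y^*$, and estimate $f$ by (2.1) centered at $a'$. This gives

$$0\le D(a',b)+\lambda\langle x-x',x'^*-y^*\rangle+\lambda^{1+K}D(a,a').$$

The inner product equals $D(a,b)-D(a',b)-D(a,a')$. Therefore

$$D(a',b)-D(a,b)\le\lambda^{-1}D(a',b)+\lambda^K D(a,a'),\qquad\lambda\ge1.\tag{2.2}$$

Conjugacy transposes the gaps, so (2.2) also holds for the transpose of $D$.

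Next let $\psi$ be a centered regular cost of asymmetry at most $L$. Then

$$\psi(-\theta t)\le\psi(t),\qquad\theta=1/(8L^2).\tag{2.3}$$

By a change of variable it suffices to take $t=1$. Let $\tilde\psi$ be $\psi$ centered at $1$. We have $\tilde\psi(-1)\le L\psi(1)$ and $\psi(-\theta)\le\tilde\psi(-1-\theta)-\tilde\psi(-1)$. Now (2.3) follows from (2.1), because $(1+\theta)^{1+L}-1\le1/L$. In particular, $\psi$ is positive away from $0$ and grows superlinearly in both directions.

With regular costs, therefore, the infimum in (1.1) is attained whenever it is not $+\infty$, and $g$ is finite exactly on an affine set. Let $x^*\in\partial g(x)$, and let $t$ attain the infimum at $x$. Then $(x,t)$ minimizes over $V$ the objective in (1.1) minus $\langle\,\cdot\,,x^*\rangle$. The linearization of this difference at $(x,t)$ is thus constant on $V$, whence

$$g(x')-g(x)-\langle x'-x,x^*\rangle=\inf\Big\{\sum_i w_iD_{\varphi_i}(t_i',t_i)\ \Big|\ (x',t')\in V\Big\}.\tag{2.4}$$

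The minimizers $t'$ are the same as in (1.1). Choosing one minimizer $t(a)$ for each pair $a$ of $g$, we get

$$D_g(a,b)=\sum_i w_iD_{\varphi_i}(t_i(a),t_i(b)).\tag{2.5}$$

By Attouch's theorem [**15**, Theorem 12.35], if closed proper convex functions $g_\nu$ epi-converge to a proper $f$, each pair of $f$ is a limit of pairs of $g_\nu$, and the function values converge along with them. The gaps then converge too. So (2.5) shows that a proper epi-limit of functions (1.1), with regular costs of asymmetry at most $L$, has asymmetry at most $L$. This proves the "if" part of (B).

Conversely, suppose that pairs $a_j=(x_j,x_j^*)$ of $f$ satisfy

$$D_f(a_j,a_l)=\sum_i w_iD_\varphi(t_i^j,t_i^l),\qquad j,l=1,\dots,k,\tag{2.6}$$

for some vectors $t^j$. Let $\Phi(t)=\sum_i w_i\varphi(t_i)$, let $V$ be the affine hull of the points $(x_j,t^j)$, and put

$$\ell_l(x,t)=f(x_l)+\langle x-x_l,x_l^*\rangle-\Phi(t^l)-\langle t-t^l,\nabla\Phi(t^l)\rangle.$$

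By (2.6), $\ell_l(x_j,t^j)=f(x_j)-\Phi(t^j)$ for every $l$. The functions $\ell_l$ therefore agree on $V$, and we use any one of them in (1.1). The choice $t=t^j$ gives $g(x_j)\le f(x_j)$. Convexity of $\Phi$ gives $g(x)\ge f(x_l)+\langle x-x_l,x_l^*\rangle$ for all $x$ and $l$. Thus (2.6) *implies* (1.3).

**3. A universal cost.** Until the end of §5, $K$ is fixed, $s$ is the least integer with $s\ge2K+2$, and $q=d+2$. The letter $C$ denotes positive constants depending only on $K$, not always the same. The construction involves integers $B\ge N\ge q$, to be chosen at the end. Since $N\ge3$, a factor $C$ can be absorbed in $N^C$.

Put $\delta=3^{-s-2}$. Define measures $\mu$ and $\nu$ on $R$ as follows. Each interval between consecutive integers has mass $1$. The mass of each triadic interval is divided among its thirds in the proportions

$$(\delta,\ 1-2\delta,\ \delta)\ \text{ for }\mu,\qquad\Big(\frac{1-\delta}2,\ \delta,\ \frac{1-\delta}2\Big)\ \text{ for }\nu.$$

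These measures are periodic and nonatomic, and they have full support. Since the outer proportions are equal, adjacent triadic intervals of equal length have masses in ratio at most $1/\delta$. Hence, for either measure, each half of an interval of length at most $1$ carries at least $1/C$ of its mass.

A triadic interval $I$ of length $3^{-l}$ satisfies $\mu(I)\nu(I)\le\delta^l$. Consider the periodic nonatomic measure

$$\Gamma(E)=\int_{[0,1)}\mu(E+\beta)\,\nu(d\beta).$$

Summing over the triadic intervals in $[0,1)$ gives $\Gamma([-3^{-l},3^{-l}])\le3\delta^{-1}(3\delta)^l$. Thus

$$\Gamma([-h,h])\le Ch^{s+1},\qquad0<h\le2.\tag{3.1}$$

Choose points $(\lambda_j,\tau_j)$, indexed by the integers, which are dense in $[1,2]\times[0,1]$. On the *block* $|v-10Bj|\le5B$, write $v=10Bj+\tau_j+\lambda_jt$ and set

$$\log\Pi(v)=(N-|t-N|)_+ .$$

This defines $\Pi$ on $R$, and $\log\Pi$ has Lipschitz constant at most $1$. The cost $\varphi$ is defined by $\varphi(0)=0$ and

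$$\varphi'(X(v))=\int_0^v\Pi\,d\nu,\qquad\text{where }X(v)=\int_0^vd\mu.\tag{3.2}$$

It is strictly convex and continuously differentiable.

Let $I=[v',v]$. The two gaps between $X(v')$ and $X(v)$ are the masses, for the measure $\mu(d\alpha)\Pi(\beta)\nu(d\beta)$, of the two triangles into which the diagonal cuts $I\times I$. Each triangle contains a product of two halves of $I$.

If $|I|\le1$, each triangle therefore has at least $1/C$ of the total mass. The same is true if $|I|\ge40B$, because all blocks have equal $\mu$-mass and have $\Pi\nu$-mass comparable to $B+e^N$. In the remaining case, the total mass is at most $CB^2\max_I\Pi$. Each triangle has mass at least $C^{-1}\max_I\Pi$, as one sees from a unit subinterval containing a maximum point of $\Pi$. Hence

$$\kappa(\varphi)\le CB^2.\tag{3.3}$$

The singular measures serve to make certain averages of gaps vanish to high order. Fix a smooth probability density $w$ supported in $[1,2]$ such that the Fourier transforms of $w(\lambda)$ and $\lambda w(\lambda)$ are $O(e^{-\sqrt{|u|}})$. Any such density of Gevrey class $3/2$ will do. Put $c(0)=0$ and

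$$c(u)=|u|^{-1}\int w(v/u)\,\Gamma(dv)=\sum_j\Gamma_j\int w(\lambda)e^{2\pi ij\lambda u}\,d\lambda\qquad(u\ne0),$$

where the Fourier coefficients of $\Gamma$ satisfy $|\Gamma_j|\le\Gamma_0=1$. The second expression gives

$$|c(u)-1|+|c'(u)|\le Ce^{-\sqrt{|u|}},\qquad|u|\ge1.\tag{3.4}$$

Using (3.1) in the first expression for $|u|\le1$, and (3.4) otherwise, we get

$$|c(u)|\le C|u|^s,\qquad|c'(u)|\le C|u|^{s-1},\qquad u\in R.\tag{3.5}$$

A *kernel* on a finite set $M$ is a real function on $M\times M$. For $T:M\to R$ and a locally bounded measurable function $\omega$ of two variables, define a kernel by the oriented integral

$$G(\omega,T)(a,b)=\int_{T(b)}^{T(a)}\int_{T(b)}^{\alpha}\omega(\alpha,\beta)\,d\beta\,d\alpha.$$

Let $\mathcal C$ be the convex cone generated by the kernels $D_\varphi(t(a),t(b))$, where $t:M\to R$ is arbitrary. What we need from $\varphi$ is this:

$$G(\omega,T)\in\operatorname{cl}\mathcal C\quad\text{if }\ \omega(\alpha,\beta)=e^{\beta_+}c(\alpha-\beta)\ \text{ and }\ T(M)\subset[-B,N].\tag{3.6}$$

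To prove it, put $\mu_{\lambda,\tau}(E)=\mu(\tau+\lambda E)$, and define $\nu_{\lambda,\tau}$ likewise. In the formula for $G$, replace $\omega\,d\alpha\,d\beta$ by $e^{\beta_+}\mu_{\lambda,\tau}(d\alpha)\nu_{\lambda,\tau}(d\beta)$. For $(\lambda,\tau)=(\lambda_j,\tau_j)$, the result is the generator of $\mathcal C$ with $t=X(10Bj+\tau_j+\lambda_jT)$. The result depends continuously on $(\lambda,\tau)$, since the measures are nonatomic. It therefore lies in $\operatorname{cl}\mathcal C$ for all $(\lambda,\tau)\in[1,2]\times[0,1]$.

For a nonnegative Borel function $h$, periodicity gives

$$\int_0^1\!\!\iint h\,d\mu_{\lambda,\tau}\,d\nu_{\lambda,\tau}\,d\tau=\lambda\iint h(\beta+v/\lambda,\beta)\,d\beta\,\Gamma(dv).$$

Integrate against $\lambda^{-2}w(\lambda)\,d\lambda$ and substitute $u=v/\lambda$. The right side becomes $\iint h(\alpha,\beta)c(\alpha-\beta)\,d\alpha\,d\beta$, and (3.6) follows.

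**4. The geometry of gaps.** Let $f$ be as in (A), let $M$ be a finite set of its pairs, and regard $D=D_f$ as a kernel on $M$. By (1.2), its rank is at most $q$. If $D(a,a')=0$, letting $\lambda\to\infty$ in (2.2) and its transpose shows that $a$ and $a'$ have the same row and the same column. We identify such points.

Put $\Delta(a,b)=D(a,b)+D(b,a)$. The case $\lambda=2$ of (2.2) gives

$$\Delta(a',b)\le2^{K+2}\max\{\Delta(a',a),\Delta(a,b)\}.$$

Thus $\Delta^{1/s}$ satisfies the same inequality with constant $2$. Frink's lemma [**5**] says that for such a distance function there is a metric $\rho$ with $\frac14\Delta^{1/s}\le\rho\le\Delta^{1/s}$. Hence

$$2\varepsilon\rho^s\le D\le C\rho^s,\qquad\varepsilon=1/(2K+2).\tag{4.1}$$

Let $S$ be a closed ball of radius $R$ in $M$. The rows of $D$ on $S\times S$ lie in a space of dimension at most $q$, and have maximum norm at most $CR^s$. The rows of $a$ and $a'$ differ by at least $D(a,a')$ in that norm. Comparing volumes, we find that

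$$S\text{ contains at most }(2/\tau)^{Cq}\text{ points at mutual distances}\ge\tau R\qquad(0<\tau\le1).\tag{4.2}$$

For a function $u$ and a kernel $H$ on $S$, define

$$\|u\|_S=\max\{\max|u|,\ R\operatorname{Lip}u\},\qquad\|H\|_S=\inf\Big\{\sum_i\|u_i\|_S\|v_i\|_S\ \Big|\ H=\sum_i u_i\otimes v_i\Big\},$$

where $(u\otimes v)(a,b)=u(a)v(b)$. A ball is always understood to come with a specified center and radius. On the kernels on $M$ with zero diagonal, put

$$\|H\|=\sup_S R^{-s}\|H\|_S.$$

This is a finite norm, since small balls are single points and $\|H\|_S=O(R^2)$ for large $R$. Clearly $|H|\le\|H\|\rho^s$.

We claim that

$$\|D\|\le Cq.\tag{4.3}$$

For $a\ne a'$ and $b$ in $S$, take $\lambda=(2R/\rho(a,a'))^2$ in (2.2). Since $s\ge2K+2$, this gives

$$|D(a,b)-D(a',b)|\le CR^{s-2}\rho(a,a')^2.$$

The same holds in the other variable. A mixed second difference of $D$ is at most twice the smaller of the two bounds, hence at most $CR^{s-2}\rho(a,a')\rho(b,b')$.

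The unit ball dual to $\|\cdot\|_S$ is the absolutely convex hull of the evaluations and the functionals $R(u(a)-u(a'))/\rho(a,a')$. So, if a functional $\Lambda$ has norm at most $1$, the function $b\mapsto\Lambda D(\cdot,b)$ has norm at most $CR^s$. Take an Auerbach basis $u_i$ of the column space of $D$ on $S$. The $u_i$ and their coordinate functionals $\Lambda_i$ have norm $1$, and the latter extend with the same norm. The expansion $D(a,b)=\sum_i u_i(a)\Lambda_iD(\cdot,b)$ has at most $q$ terms, which proves (4.3).

We now show that every kernel near $D$ is a sum of nonnegative products. The symbol $\mathbf E$ denotes expectation.

*Let $H$ have zero diagonal and $\|H-D\|\le\varepsilon$. Then*

$$H=12h\sum_r r^s\,\mathbf E\sum_j\xi_j\otimes\zeta_j^N,\tag{4.4}$$

*where $0<h\le Cq$ and $r$ runs over finitely many integer powers of $2$. For each $r$, the $\xi_j$ and $\zeta_j$ form a random finite family of functions from $M$ to $[0,1]$ such that*

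(i) *they have Lipschitz constants at most $N^C/r$;*

(ii) *the $\zeta_j$ have disjoint supports, and at each point at most $N^{Cq}$ of the $\xi_j$ are nonzero;*

(iii) *the supports of $\xi_j$ and $\zeta_j$ are more than $r$ apart.*

To prove this, note that $H\ge\varepsilon\rho^s$ by (4.1). By (4.3), we can choose $h$ with $2\le h\le Cq$ and $h>7^s\|H\|$. Put $\eta=\varepsilon/(2h)$, so that $\eta<1/4$.

We use the following theorem of Gupta, Krauthgamer and Lee [**6**]. Suppose each ball in a finite metric space can be covered by $2^p$ balls of half the radius, where $p\ge1$. Then for each $t>0$ there is a random partition into cells of diameter at most $t$, such that any given ball of radius $t/(C_0p)$ lies in one cell with probability at least $1/2$. Here $C_0$ is an absolute constant.

By (4.2), this applies with $p=Cq$. For each $r$ we take such a partition with $t=\eta r$, independently for different $r$. The radius of the protected balls is $\eta'r$, where $1/\eta'\le Cq^2$. For a cell $Q$ at scale $r$, let

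$$\chi_Q(b)=\min\{1,\ \rho(b,M\setminus Q)/(\eta'r)\},$$

the distance to the empty set being infinite. Retain only the cells in which $\chi_Q$ attains the value $1$, and choose a point $z_Q$ where it does. These points are at least $\eta'r$ apart. With sums over retained cells, put

$$\sigma_r=\mathbf E\sum_Q\chi_Q^N,\qquad\theta_Q=\min\{1,(3-\rho(\cdot,z_Q)/r)_+\},$$

$$\Theta_r(a,b)=\sigma_r(b)^{-1}\,\mathbf E\sum_Q\theta_Q(a)\chi_Q(b)^N.$$

Then $\frac12\le\sigma_r\le1$ and $\operatorname{Lip}\sigma_r\le N^C/r$. Off the diagonal, $\Theta_r$ is $0$ for small $r$ and $1$ for large $r$. Consequently $H=\sum_r(\Theta_{2r}-\Theta_r)H$, over a finite range of $r$. Moreover,

$$\Theta_{2r}-\Theta_r=\mathbf E\sum_{Q,Q'}(\theta_{Q'}-\theta_Q)\otimes\frac{(\chi_Q\chi_{Q'})^N}{\sigma_r\sigma_{2r}},\tag{4.5}$$

where $Q$ and $Q'$ are intersecting retained cells at scales $r$ and $2r$. Since $\rho(z_Q,z_{Q'})<r$, the function $\theta_{Q'}-\theta_Q$ has values in $[0,1]$. It vanishes at $a$ unless $2r<\rho(a,z_Q)<7r$.

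Fix such cells, and let $S$ be the ball of radius $7r$ about $z=z_Q$. On $S\times S$ we can write $H=hr^s\,\mathbf E(u\otimes v)$, with random functions satisfying $\|u\|_S,\|v\|_S\le1$. After multiplying both by a common random sign, we may assume they have mean zero. Put $\tilde v=(v-v(z))/(2\eta)$. Then $|\tilde v|\le\frac12$ on $Q$, and

$$H(a,b)=\mathbf E\big[(H(a,z)+\varepsilon r^su(a))\,(1+\tilde v(b))\big].$$

Where $\theta_{Q'}(a)\neq\theta_Q(a)$, the first factor lies between $0$ and $2hr^s$. For $j=(Q,Q')$, define

$$\xi_j=(\theta_{Q'}-\theta_Q)\,\frac{H(\cdot,z)+\varepsilon r^su}{2hr^s},\qquad\zeta_j=\chi_Q\chi_{Q'}\Big(\frac{1+\tilde v}{6\sigma_r\sigma_{2r}}\Big)^{1/N},$$

with the value zero outside $S$ and $Q$ respectively. Then (4.5) gives (4.4).

The quotient in $\zeta_j$ lies in $[\frac1{12},1]$. Each of $\xi_j$, $\zeta_j$ is thus a cutoff times a function bounded by $1$ on the support of that cutoff, and both factors have Lipschitz constant at most $N^C/r$. This gives (i). The sets $Q\cap Q'$ are disjoint, and (4.2) bounds the number of points $z_Q$ and $z_{Q'}$ within $7r$ of a given point. This gives (ii). Finally, (iii) holds because $Q$ has diameter less than $r$.

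**5. Interpolation by separable programs.** We shall replace each product in (4.4) by a kernel from (3.6). At a given point there may be exponentially many products. The error will have two parts: one is exponentially small, and the other involves only the disjointly supported functions $\zeta_j$.

Say that $\omega$ has *size at most $m$* on an interval $I$ if $\omega=m\,\mathbf E(u\otimes v)$ almost everywhere on $I\times I$, for random measurable functions with $|u|,|v|\le1$. Sizes are subadditive. Multiplying $\omega$ by a bounded function of either variable multiplies the size by at most that bound.

If $k$ is Lipschitz on $[-|I|,|I|]$, then $k(\alpha-\beta)$ has size at most $C(\max|k|+|I|\operatorname{Lip}k)$ on $I$. Indeed, extend $k$ by reflection to have period $4|I|$. The Cauchy-Schwarz inequality and Parseval's formula bound the sum of the absolute Fourier coefficients by this quantity, and a sine or cosine of a multiple of $\alpha-\beta$ is a sum of two products. In particular, by (3.5),

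$$c(\alpha-\beta)\text{ has size at most }C|I|^s\text{ on every interval }I.\tag{5.1}$$

*Let $S$ be a ball of radius $R$, and let functions $T_j$ satisfy $\sum_j|T_j(a)-T_j(b)|\le A\rho(a,b)$ on $S$. Suppose that, for each $j$, $\omega$ has size at most $m$ on the interval $I_j$ spanned by $T_j(S)$. Then*

$$\Big\|\sum_jG(\omega,T_j)\Big\|_S\le5mA^2R^2.\tag{5.2}$$

To see this, let $z$ be the center of $S$ and write $G_j=G(\omega,T_j)$. Directly from the definition,

$$G_j(a,b)=G_j(a,z)+G_j(z,b)-\int_{T_j(z)}^{T_j(a)}\int_{T_j(z)}^{T_j(b)}\omega(\alpha,\beta)\,d\beta\,d\alpha.$$

We have $|I_j|\le2AR$, and $|\omega|\le m$ on $I_j\times I_j$. The sum of the first terms therefore has Lipschitz constant at most $2mA^2R$. It vanishes at $z$, so its norm is at most $2mA^2R^2$. The second terms are treated in the same way.

For the third terms, choose the random representations of $\omega$ on the intervals $I_j$ independently, with random signs so that the means vanish. The sum of the integrals is then

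$$m\,\mathbf E\Big[\Big(\sum_jU_j\circ T_j\Big)\otimes\Big(\sum_jV_j\circ T_j\Big)\Big],$$

where $U_j$ and $V_j$ have Lipschitz constant at most $1$ and vanish at $T_j(z)$. Each factor has norm at most $AR$. This proves (5.2).

Now let $H$ be as in (4.4), and put

$$T_j=\log\big(1+(e^N-1)\zeta_j^N\big)-B\xi_j.$$

This function has values in $[-B,N]$. By (iii), its positive part $T_j^+$ is the logarithmic term. The derivative of that term with respect to $\zeta_j$ is at most $eN$. Hence (i) and (ii) give

$$\sum_j|T_j^+(a)-T_j^+(b)|\le\frac{N^C}{r}\rho(a,b),\qquad\sum_j|T_j(a)-T_j(b)|\le\frac{N^{Cq}B}{r}\rho(a,b).\tag{5.3}$$

Split the function $\omega$ in (3.6) as $\omega_0+\omega_1+\omega_2$, where

$$\omega_0=1_{\{\alpha<0<\beta\}}\,e^\beta,\qquad\omega_1=1_{\{\alpha>0,\ \beta>0\}}\,e^\beta c(\alpha-\beta),$$

$$\omega_2=1_{\{\beta<0\}}\,c(\alpha-\beta)+1_{\{\alpha<0<\beta\}}\,e^\beta\big(c(\alpha-\beta)-1\big).$$

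The first part gives exactly the desired product:

$$G(\omega_0,T_j)=B(e^N-1)\,\xi_j\otimes\zeta_j^N.\tag{5.4}$$

To estimate the other two parts on a ball $S$ of radius $R$, write $W_r=(R/r)^2\min\{1,R/r\}^s$.

We have $G(\omega_1,T_j)=G(\omega_1,T_j^+)$. The interval spanned by $T_j^+(S)$ lies in $[0,N]$ and has length at most $N^C\min\{1,R/r\}$. So (5.1), (5.2) and (5.3) give

$$\Big\|\sum_jG(\omega_1,T_j)\Big\|_S\le N^Ce^NW_r.\tag{5.5}$$

On the whole of $[-B,N]$, the size of $\omega_2$ is at most $CB^se^{N-\sqrt{N/2}}$. For the portion with $\beta<N/2$, this follows from (5.1). In the remaining portion $\alpha-\beta\le-N/2$, so $c-1$ may be replaced by $k(u)=c(\min\{u,-N/2\})-1$, and the bound follows from (3.4).

When $R\le r/2$ we have a better estimate. By (iii), no $T_j$ then takes both signs on $S$. On $I_j\times I_j$ the function $\omega_2$ is thus either $0$ or $c(\alpha-\beta)$, and its size is at most $N^{Cq}B^s(R/r)^s$. Using this when $R\le r/2$ and the preceding bound otherwise, we get from (5.2)

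$$\Big\|\sum_jG(\omega_2,T_j)\Big\|_S\le N^{Cq}B^{s+2}e^{N-\sqrt{N/2}}\,W_r.\tag{5.6}$$

By (3.6), the kernel

$$H'=\frac{12h}{B(e^N-1)}\sum_r r^s\,\mathbf E\sum_jG(\omega,T_j)$$

belongs to $\operatorname{cl}\mathcal C$. Since $s\ge4$ and the scales are dyadic, $\sum_r r^sW_r\le CR^s$. Combining (4.4) with (5.4), (5.5) and (5.6), we obtain

$$\|H'-H\|\le N^CB^{-1}+N^{Cq}B^{s+1}e^{-\sqrt{N/2}}.\tag{5.7}$$

The constants here do not depend on $N$, $B$, $d$, $f$ or $M$. Choose $B=N^{C_1}$, with an integer $C_1$ so large that the first term is at most $\varepsilon/4$. The second term is then at most $N^{C_2q}e^{-\sqrt{N/2}}$. This is at most $\varepsilon/4$ when $N=C_3q^3$, for a sufficiently large integer $C_3$ depending only on $K$. The cost $\varphi$ is now fixed in terms of $d$ and $K$, and (3.3) gives $\kappa(\varphi)\le q^C$.

We have shown that every kernel with zero diagonal within $\varepsilon$ of $D$ lies within $\varepsilon/2$ of $\operatorname{cl}\mathcal C$. This forces $D$ to belong to $\mathcal C$ itself. Otherwise, by separation in a finite-dimensional space, there would be a linear functional $\Lambda$ of norm $1$ with $\Lambda\ge0$ on $\mathcal C$ and $\Lambda D\le0$. Choose $H$ with $\|H-D\|=\varepsilon$ and $\Lambda H\le-\varepsilon$. Then $\Lambda H'<0$, which is impossible.

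The kernels with zero diagonal on at most $k$ points form a space of dimension at most $k(k-1)$. By Carathéodory's theorem for cones, (2.6) therefore holds with at most $k(k-1)$ terms. Points that were identified in §4 receive the same vector $t^j$. This proves (A).

To finish (B), choose pairs $(x_j,x_j^*)$ with the $x_j$ dense in the affine set $\operatorname{dom}f$, and let $g_k$ interpolate the first $k$ of them. By the construction in §2, $\operatorname{dom}g_k$ is the affine hull of $x_1,\dots,x_k$, which is $\operatorname{dom}f$ for large $k$. Finite convex functions that converge on a dense set converge uniformly on bounded sets [**14**, Theorem 10.8]. Hence $g_k\to f$ uniformly on bounded subsets of the common domain, and in particular $g_k$ epi-converges to $f$.

**6. Limits on the choice of cost.** We turn to (C). Let $k$ be the largest power of $2$ with $k^2\le d$, and let $(h_{ij})$ be a Hadamard matrix of order $k$. Let $e_1,\dots,e_k,e_1',\dots,e_k'$ be independent random signs. On real functions $Y$ of these signs, define the linear operator

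$$JY=\sum_{i,j}h_{ij}\,e_ie_j'\ \mathbf E(e_ie_j'Y).$$

Bonami's inequality [**3**] states that $\|P\|_{1+L}\le L\|P\|_2$ for $L\ge1$, when $P$ is a polynomial of degree at most two in the signs. By duality, the orthogonal projection of $Y$ on the span of the $e_ie_j'$ has $2$-norm at most $L\|Y\|_{1+1/L}$. Hence

$$\|JY\|_{1+L}\le L^2\|Y\|_{1+1/L}.$$

Let $\psi$ be a centered regular cost of asymmetry at most $L$. We claim that

$$\mathbf E\,\psi(\eta JY)\le2\,\mathbf E\,\psi(Y),\qquad\eta=1/(16L^4).\tag{6.1}$$

We may suppose $m=\mathbf E\psi(Y)>0$. Let $[-b,b]$ be the largest symmetric interval on which $\psi\le m$. By (2.3), $\psi\ge m$ at both of the points $\pm b/\theta$. Then (2.1) gives

$$(\theta|t|/b)^{1+1/L}-1\le\psi(t)/m\le1+(|t|/b)^{1+L},\qquad t\in R.$$

The left inequality yields $\|Y\|_{1+1/L}\le2b/\theta$, and hence $\|\eta JY\|_{1+L}\le b$. The right inequality now yields (6.1).

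Let $J$ act coordinatewise on random vectors. Inequality (6.1) then passes to any finite function (1.1) with such costs, once that function is centered. Indeed, by (2.4), the centered function is a minimum of $\sum_i w_i\psi_i(t_i)$ subject to $(x,t)\in V_0$, where the $\psi_i$ are centered costs and $V_0$ is a subspace. For a random $x$, choose a minimizing random $t$. Then $(\eta Jx,\eta Jt)$ takes its values in $V_0$, and (6.1) applies to each term.

Suppose such functions epi-converge to a finite differentiable $f$ with $f(0)=0$ and $\nabla f(0)=0$. The convergence is then uniform on bounded sets [**15**, Theorem 7.17]. The functions are eventually finite, their domains being affine, and their subgradients at $0$ tend to $0$. Thus they still converge to $f$ after being centered at $0$, and $f$ satisfies (6.1).

It remains to choose $f$. For $p\ge2$ and $t\ne t'$, the two gaps of $|t|^p$ are in the same ratio as

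$$\int_0^1\tau\,|t'+\tau(t-t')|^{p-2}d\tau\qquad\text{and}\qquad\int_0^1(1-\tau)\,|t'+\tau(t-t')|^{p-2}d\tau.$$

These integrals are positive and jointly continuous in $p$ and in $(t,t')$ on the unit circle, and they are equal when $p=2$. Given $K>1$, we can therefore choose $p>2$ such that $\phi(t)=|t|^p$ has $\kappa(\phi)\le K$.

For a $k\times k$ matrix $X$, let $f(X)$ be the sum of the $p$th powers of its singular values. Thus

$$f(X)=\tfrac12\operatorname{tr}\phi(\hat X),\qquad\hat X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}.$$

Let $\hat X$ and $\hat X'$ have eigenvalues $\lambda_i$ and $\lambda_j'$, with orthonormal eigenvectors $v_i$ and $v_j'$. The gradient of $\operatorname{tr}\phi$ at a symmetric matrix $Z$ is $\phi'(Z)$, so

$$D_f(X,X')=\tfrac12\sum_{i,j}\langle v_i,v_j'\rangle^2D_\phi(\lambda_i,\lambda_j').$$

Hence $f$ is convex and $\kappa(f)\le K$. We regard $f$ as a function on $R^d$ which ignores any remaining coordinates.

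Take $X=(h_{ij}e_ie_j')$. All its singular values equal $\sqrt k$, whereas $JX=(e_ie_j')$ has the single nonzero singular value $k$. If $f$ satisfies (6.1), then

$$\eta^pk^p\le2k^{1+p/2}.$$

Since $k\ge\sqrt d/2$, this gives $L\ge2^{-9/8}d^{(p-2)/(16p)}$. So (C) holds with $\gamma=(p-2)/(16p)$.

For $p=4$, the function $f$ is a quartic polynomial and $\gamma=1/32$. In this case $D_\phi(t,t')=(t-t')^2(t^2+2tt'+3t'^2)$, from which $\kappa(\phi)=2+\sqrt3$. This completes the proof of (C).

One might hope to replace the cost (3.2) by powers. However, *no fixed finite collection of costs $|t|^p$, $p>1$, suffices in* (B), *even when $d=1$.* By homogeneity and compactness, the gap of $|t|^p$ is bounded above and below by constant multiples of $(y(t)-y(t'))^2$, where $y(t)=|t|^{p/2}\operatorname{sgn}t$. The Cauchy-Schwarz inequality therefore gives

$$D(a_k,a_0)\le A\,k\sum_{i=1}^kD(a_i,a_{i-1})\tag{6.2}$$

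for chains of any length $k$, with $A$ depending only on the exponents. By (2.5) and Attouch's theorem, (6.2) passes to every proper epi-limit of functions (1.1) with these costs.

Now consider the regular cost (3.2). Take an interval between consecutive integers on which $\Pi=1$, divide it into $k=3^l$ equal parts, and map the division points by $X$. The left side of (6.2) is positive and independent of $l$. The right side is at most $A(9\delta)^l$, which tends to zero. So this cost is not such a limit.

## References

1. P. Assouad, *Plongements lipschitziens dans $R^n$*, Bull. Soc. Math. France **111** (1983), 429-448.

2. H. H. Bauschke, J. Bolte and M. Teboulle, *A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications*, Math. Oper. Res. **42** (2017), 330-348.

3. A. Bonami, *Étude des coefficients de Fourier des fonctions de $L^p(G)$*, Ann. Inst. Fourier **20** (1970), 335-402.

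4. L. Forzani and D. Maldonado, *Properties of the solutions to the Monge-Ampère equation*, Nonlinear Anal. **57** (2004), 815-829.

5. A. H. Frink, *Distance functions and the metrization problem*, Bull. Amer. Math. Soc. **43** (1937), 133-142.

6. A. Gupta, R. Krauthgamer and J. R. Lee, "Bounded geometries, fractals, and low-distortion embeddings" in *Proceedings of the 44th IEEE Symposium on Foundations of Computer Science*, 2003, 534-543.

7. R. Hernandez, *Espaces $L^p$, factorisation et produits tensoriels dans les espaces de Banach*, C. R. Acad. Sci. Paris **296** (1983), 385-388.

8. J.-P. Kahane, *Trois notes sur les ensembles parfaits linéaires*, Enseignement Math. **15** (1969), 185-192.

9. S. Kindermann, *A note on the approximate symmetry of Bregman distances*, arXiv:1808.06790, 2018.

10. A. N. Kolmogorov, *On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition*, Dokl. Akad. Nauk SSSR **114** (1957), 953-956.

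11. M. Nilsson and P. Giselsson, *The symmetry coefficient of positively homogeneous functions*, arXiv:2504.18296, 2025.

12. G. Pisier, *Some results on Banach spaces without local unconditional structure*, Compositio Math. **37** (1978), 3-19.

13. R. T. Rockafellar, "Duality in nonlinear programming" in *Mathematics of the decision sciences, Part* 1, Lectures in Applied Mathematics, vol. 11, Amer. Math. Soc., Providence, R.I., 1968, 401-422.

14. ———, *Convex analysis*, Princeton Univ. Press, Princeton, N.J., 1970.

15. R. T. Rockafellar and R. J.-B. Wets, *Variational analysis*, Springer, Berlin, 1998.

16. M. de la Salle, *A duality operators/Banach spaces*, arXiv:2101.07666, 2021.

17. D. Stein and R. Samuelson, *Towards a compositional framework for convex analysis (with applications to probability theory)*, arXiv:2312.02291, 2023.

18. M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci. **43** (1991), 441-466.
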